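\documentclass[twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\XX}{\mathbb{X}}

\begin{document}

\title{A short proof and a correction of the\\
quasi-isometry theorem for sparse dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online learning with kernels represents a function by its coefficients on a
dictionary, whose diversity is quantified by the distance, approximation,
coherence or Babel measure. A theorem of Honeine states that each measure makes
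the coefficient space quasi-isometric to the span of the dictionary, with an
explicit constant. In this paper, we derive this property by applying the
Cauchy--Schwarz inequality to each row of the Gram matrix and adding the
results. The proof uses no eigenvalues, and it treats distances and inner
products together. For the distance, coherence and Babel measures, it gives
exactly the stated constants. The constant stated for the approximation measure
is false, already for two Gaussian atoms, so that item cannot be proved as
printed. We replace it by the best constant that holds with a common
normalization for all dictionaries of given size, threshold and norm bounds.
\end{abstract}

\section{Introduction}

\IEEEPARstart{K}{ernel} methods attach one parameter to each training sample.
When samples keep arriving, a learning algorithm must therefore retain only
some of them, and the corresponding kernel functions form its dictionary. Four
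measures are commonly used to describe how different these functions are from
one another: the distance \cite{Platt}, the approximation error
\cite{Csato,Engel}, the coherence \cite{Richard} and the Babel measure
\cite{Tropp}.

Honeine studied the four measures together in \cite{Honeine}. His main result
\cite[Theorems~9 and~10]{Honeine} compares the norm of a function with the norm
of its parameter vector. The argument first locates the eigenvalues of the Gram
matrix with the Ger\v{s}gorin theorem, one measure at a time. It then passes to
norms with the Courant--Fischer theorem, rescales the bounds, and invokes a
second minimax theorem for inner products. The Ger\v{s}gorin argument is also
the standard one in compressed sensing; see \cite[Section~2.1]{Bandeira} and,
more recently, \cite{Kummerle}.

Several earlier ideas are close to ours. For the coherence of unit-norm atoms,
the quadratic form can be estimated directly, as in \cite{Donoho}. The bound on
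a matrix by its absolute row and column sums is Schur's test \cite{Schur}. We
prove it in one line and claim no novelty for it. The approximation measure is
also known as the leave-one-out distance. When its exact value is $\delta$, the
least eigenvalue of the Gram matrix of $m$ atoms is known to lie between
$\delta^2/m$ and $\delta^2$ \cite[Lemma~3.5]{Bhaskara}, whereas
\cite[Theorem~3]{Honeine} gives $\delta^2$ as a \emph{lower} bound. This measure
controls the diagonal of the inverse Gram matrix, which connects it to
Fiedler's work \cite{Fiedler} and to eigenvalue bounds in terms of traces
\cite{Sharma}.

The purpose of this paper is to obtain the quasi-isometry from the
Cauchy--Schwarz inequality alone. We bound the deviation of the Gram matrix
from a multiple of the identity, row by row (cf.\ Section~\ref{sec:rows}). This
gives at once the statements on distances and on inner products, for atoms of
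arbitrary norms (cf.\ Section~\ref{sec:iso}). Three of the four items of
\cite[Theorem~10]{Honeine} are recovered at full strength. We show that the
remaining item is false and that our replacement is sharp
(cf.\ Section~\ref{sec:sharp}). No proof below relies on a cited result.
Table~\ref{tab:overview} gives an overview.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lccc}
Measure & Constant in \cite{Honeine} & Constant here & Row bound\\ \hline
Distance      & valid & same      & Theorem~\ref{th:babel}\\
Approximation & false & corrected & Theorem~\ref{th:approx}\\
Coherence     & valid & same      & Theorem~\ref{th:babel}\\
Babel         & valid & same      & Theorem~\ref{th:babel}\\ \hline
\end{tabular}
\medskip
\caption{The four isometry constants and their treatment in this paper.}
\label{tab:overview}
\end{table}

\section{Kernel-based models}

Let $\kappa$ be a real reproducing kernel on a set $\XX$, with Hilbert space
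$\HH$. A dictionary consists of $m$ atoms $\varphi_j=\kappa(\bx_j,\cdot)$, with
$\bx_j\in\XX$. A vector $\ba$ of the parameter (or dual) space $\RR^m$ defines
the feature
\[
 \psi_{\ba}=\sum_{j=1}^m\alpha_j\varphi_j .
\]
As in \cite{Honeine}, we set
\[
 r^2=\inf_{\bx\in\XX}\kappa(\bx,\bx),\qquad
 R^2=\sup_{\bx\in\XX}\kappa(\bx,\bx),
\]
with $0<R<\infty$. The unit-norm case is $r=R=1$.

\subsection*{Notation}

The Gram matrix $\bK$ has entries
$K_{ij}=\langle\varphi_i,\varphi_j\rangle_\HH=\kappa(\bx_i,\bx_j)$. Thus
$r^2\le K_{ii}\le R^2$ and
$\langle\psi_{\ba},\psi_{\bb}\rangle_\HH=\ba^\top\bK\bb$. We write $\|\cdot\|$
for the Euclidean norm, $\be_i$ for the $i$-th coordinate vector and $\one$ for
the vector of ones.

\section{Sparsity measures}\label{sec:measures}

We recall the four definitions, for thresholds $0\le\delta\le R$ and
$\gamma\ge0$, and record the consequence of each that we need.

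\subsection{The distance measure}

A dictionary is $\delta$-distant if
$\|\varphi_i-\xi\varphi_j\|_\HH\ge\delta$ for all $i\ne j$ and $\xi\in\RR$. The
polynomial $K_{jj}\xi^2-2K_{ij}\xi+K_{ii}-\delta^2$ is then nonnegative, so its
discriminant gives
\begin{equation}\label{eq:dist}
 K_{ij}^2\le K_{jj}(K_{ii}-\delta^2)\le R^2(R^2-\delta^2).
\end{equation}

\subsection{The approximation measure}

A dictionary is $\delta$-approximate if every atom is at distance at least
$\delta$ from the span of the others. By factoring out $\alpha_i$ when it is
nonzero, this is equivalent to
\begin{equation}\label{eq:approx}
 \ba^\top\bK\ba\ge\delta^2\alpha_i^2
 \qquad\text{for all $\ba$ and all $i$.}
\end{equation}

\subsection{The coherence measure}

A dictionary is $\gamma$-coherent if $|K_{ij}|\le\gamma\sqrt{K_{ii}K_{jj}}$ for
all $i\ne j$. In particular,
\begin{equation}\label{eq:coh}
 |K_{ij}|\le\gamma R^2 .
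\end{equation}

\subsection{The Babel measure}

A dictionary is $\gamma$-Babel if $\sum_{j\ne i}|K_{ij}|\le\gamma$ for all $i$.
By \eqref{eq:dist} and \eqref{eq:coh}, three of the four types of dictionary
are $b$-Babel, with
\begin{equation}\label{eq:b}
 b=\begin{cases}
 (m-1)R\sqrt{R^2-\delta^2}&\text{if $\delta$-distant,}\\
 (m-1)\gamma R^2&\text{if $\gamma$-coherent,}\\
 \gamma&\text{if $\gamma$-Babel.}
 \end{cases}
\end{equation}

\section{A row-wise analysis}

\subsection{Bounds on the Gram matrix}\label{sec:rows}

We look for a center $c>0$ and a radius $\rho\ge0$ such that
\begin{equation}\label{eq:key}
 \|\bK\ba-c\,\ba\|\le\rho\,\|\ba\|\qquad\text{for all }\ba\in\RR^m.
\end{equation}
Both proofs below apply the Cauchy--Schwarz inequality to one row and then sum
over the rows.

\subsection*{Distance, coherence and Babel measures}

\begin{theorem}\label{th:babel}
A $b$-Babel dictionary satisfies \eqref{eq:key} with
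\[
 c=\frac{R^2+r^2}{2},\qquad \rho=\frac{R^2-r^2}{2}+b .
\]
\end{theorem}

\begin{IEEEproof}
Let $\bE=\bK-c\,\bI$. Since $|K_{ii}-c|\le(R^2-r^2)/2$, the absolute values in
each row of $\bE$ sum to at most $\rho$. The same holds for each column, by
symmetry. The Cauchy--Schwarz inequality with weights $|E_{ij}|$ gives Schur's
bound
\begin{equation}\label{eq:schur}
 \sum_i\Big(\sum_jE_{ij}\alpha_j\Big)^{2}
 \le\rho\sum_{i,j}|E_{ij}|\,\alpha_j^2\le\rho^2\|\ba\|^2,
\end{equation}
which is \eqref{eq:key}.
\end{IEEEproof}

\subsection*{Approximation measure}

Here the definition itself supplies the form to which the Cauchy--Schwarz
inequality is applied.

\begin{theorem}\label{th:approx}
A $\delta$-approximate dictionary satisfies \eqref{eq:key} with
\begin{equation}\label{eq:crho}
 c=\delta^2+\frac m2\,(R^2-\delta^2),\qquad \rho=\sqrt{c^2-R^2\delta^2}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
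By \eqref{eq:approx}, the symmetric form
$(\bb,\ba)\mapsto\bb^\top\bK\ba-\delta^2\beta_i\alpha_i$ is positive
semidefinite. Its Cauchy--Schwarz inequality at $(\be_i,\ba)$, together with
$K_{ii}\le R^2$, gives
\[
 \big((\bK\ba)_i-\delta^2\alpha_i\big)^2
 \le(R^2-\delta^2)\big(\ba^\top\bK\ba-\delta^2\alpha_i^2\big).
\]
Summing over $i$ and expanding the squares, we get
\[
 \|\bK\ba\|^2-2c\,\ba^\top\bK\ba\le-R^2\delta^2\|\ba\|^2 .
\]
Adding $c^2\|\ba\|^2$ to both sides yields
$\|\bK\ba-c\,\ba\|^2\le(c^2-R^2\delta^2)\|\ba\|^2$. Hence $\rho$ is real and
\eqref{eq:key} holds.
\end{IEEEproof}

\subsection{Linear independence and condition number}

The following consequences are not needed for the isometry property. Taking an
eigenvector in \eqref{eq:key} shows that every eigenvalue of $\bK$ lies in
$[c-\rho,c+\rho]$. If $\rho<c$, the atoms are therefore linearly independent,
and the condition number of $\bK$ is at most $(c+\rho)/(c-\rho)$.

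In Theorem~\ref{th:babel}, the interval is $[r^2-b,R^2+b]$, which recovers
\cite[Theorems~2, 4 and~5]{Honeine}. In Theorem~\ref{th:approx}, we have
$\rho<c$ whenever $\delta>0$.\footnote{For $\delta>0$, this second interval can
also be reached through the spectral theorem. One combines
$(\bK^{-1})_{ii}\le\delta^{-2}$ with the inequality
$(\operatorname{tr}\bK-\lambda)(\operatorname{tr}\bK^{-1}-\lambda^{-1})\ge(m-1)^2$,
valid for each eigenvalue $\lambda$. Trace arguments of this kind are classical
(see \cite{Sharma} and its references), and we claim no priority for the
interval as a matrix inequality. The proof above needs neither the inverse nor
the spectrum.}

\section{Quasi-isometry between the dual space and the feature space}

\subsection{Isometry property for distances and inner products}\label{sec:iso}

\begin{definition}[Quasi-isometry]
A dictionary admits the isometry constant $\nu$ at scale $c>0$ if, for all
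$\ba\ne0$,
\begin{equation}\label{eq:iso}
 1-\nu\le\frac{\|\psi_{\ba}\|_\HH^2}{c\,\|\ba\|^2}\le1+\nu .
\end{equation}
It admits this constant for inner products if, for all $\ba,\bb$,
\begin{equation}\label{eq:ip}
 \Big|\frac1c\langle\psi_{\ba},\psi_{\bb}\rangle_\HH-\ba^\top\bb\Big|
 \le\nu\,\|\ba\|\,\|\bb\| .
\end{equation}
\end{definition}

These are the inequalities of \cite[Definitions~8 and~11]{Honeine} for the
atoms $\varphi_j/\sqrt c$. In \cite{Honeine}, this rescaling is made within the
proof of Theorem~10, with $c=R^2$ for the approximation measure and
$c=(R^2+r^2)/2$ for the other three.\footnote{The letter $k$ in that theorem
stands for $m$. There, as here, the listed values are upper bounds on the
smallest admissible constant of a given dictionary.}

\begin{theorem}[Isometry property]\label{th:main}
Inequalities \eqref{eq:iso} and \eqref{eq:ip} hold at scale $c=(R^2+r^2)/2$
with
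\begin{itemize}
\item $\displaystyle\nu=\frac{R^2-r^2+2(m-1)R\sqrt{R^2-\delta^2}}{R^2+r^2}$
if the dictionary is $\delta$-distant;
\item $\displaystyle\nu=\frac{R^2-r^2+2(m-1)\gamma R^2}{R^2+r^2}$
if it is $\gamma$-coherent;
\item $\displaystyle\nu=\frac{R^2-r^2+2\gamma}{R^2+r^2}$
if it is $\gamma$-Babel.
\end{itemize}
They hold at scale $c=\delta^2+\frac m2(R^2-\delta^2)$ with
\begin{itemize}
\item $\displaystyle\nu=\sqrt{1-R^2\delta^2/c^2}$
if it is $\delta$-approximate.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:b} and Theorems~\ref{th:babel} and~\ref{th:approx}, inequality
\eqref{eq:key} holds in each case with $\rho=c\nu$. Hence
\[
 |\bb^\top(\bK\ba-c\,\ba)|\le c\nu\,\|\ba\|\,\|\bb\| .
\]
This is \eqref{eq:ip}, and taking $\bb=\ba$ gives \eqref{eq:iso}.
\end{IEEEproof}

The first three constants and their scale are those of
\cite[Theorem~10]{Honeine}. For unit-norm atoms, this scale is $1$ and the
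constants become $(m-1)\sqrt{1-\delta^2}$, $(m-1)\gamma$ and $\gamma$, as in
\cite[Theorem~9]{Honeine}.

\subsection{The constant for the approximation measure}\label{sec:sharp}

The value stated in \cite{Honeine} for a $\delta$-approximate dictionary is
$\nu=1-\delta^2/R^2$. To test it, suppose that the quotient
$\|\psi_{\ba}\|_\HH^2/\|\ba\|^2$ takes two values $0<l<u$. Then \eqref{eq:iso}
requires $c(1-\nu)\le l$ and $u\le c(1+\nu)$. Whatever the scale, it follows
that $u(1-\nu)\le l(1+\nu)$, that is,
\begin{equation}\label{eq:lower}
 \nu\ge\frac{u-l}{u+l}.
\end{equation}

\begin{theorem}[Counterexample]\label{th:false}
For every $0<\delta<1$, there is a $\delta$-approximate dictionary of two
Gaussian atoms that does not admit the constant $1-\delta^2$ at any scale.
\end{theorem}

\begin{IEEEproof}
The kernel $\kappa(\bx,\bx')=\exp(-\|\bx-\bx'\|^2/2)$ has $r=R=1$. Choose two
samples with $K_{12}=t=\sqrt{1-\delta^2}$. Each atom is at distance
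$\sqrt{1-t^2}=\delta$ from the span of the other. The vectors $(1,\pm1)^\top$
give the quotients $1\pm t$, so \eqref{eq:lower} forces
$\nu\ge t>t^2=1-\delta^2$.
\end{IEEEproof}

For instance, $\delta=4/5$ requires $\nu\ge3/5$, while the stated value is
$9/25$. The same example contradicts both bounds of \cite[Theorem~3]{Honeine},
since the eigenvalues $2/5$ and $8/5$ lie outside $[16/25,34/25]$. It also
contradicts the approximation item of \cite[Theorem~7]{Honeine}, since the
condition number is $4>17/8$.

The error occurs in the proof of \cite[Theorem~3]{Honeine}. The coefficients of
an orthogonal projection are treated there as free variables and replaced by
signs, which leads to
\begin{equation}\label{eq:dominant}
 \sum_{j\ne i}|K_{ij}|\le K_{ii}-\delta^2\qquad\text{for all }i.
\end{equation}
In our example this reads $t\le t^2$. If \eqref{eq:dominant} is imposed as an
additional hypothesis, the stated constant does hold. Indeed, the absolute row
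sums of $\bK-R^2\bI$ are then at most $R^2-\delta^2$, and \eqref{eq:schur}
gives $\nu=1-\delta^2/R^2$ at scale $R^2$.

Without an additional hypothesis, the last item of Theorem~\ref{th:main} is
optimal in the following sense.

\begin{theorem}[Sharpness]\label{th:sharp}
Fix $m\ge2$, $0<\delta<R$ and $0\le r\le R$, and let $c,\rho$ be given by
\eqref{eq:crho}. Suppose that every $\delta$-approximate dictionary with these
parameters admits the constant $\nu$.
\begin{itemize}
\item If the scale is the same for all of them, then
$\nu\ge\rho/c=\sqrt{1-R^2\delta^2/c^2}$.
\item If the scale may depend on the dictionary, then still
$\nu\ge1-\delta^2/c$, which tends to $1$ as $m\to\infty$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Take the linear kernel on $\XX=\{\bx\in\RR^m: r\le\|\bx\|\le R\}$. Every
positive definite matrix with diagonal entries $R^2$ is then the Gram matrix of
a dictionary, whose samples are the columns of its square root.

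The Appendix gives two $\delta$-approximate dictionaries whose quotients at
$\ba=\one$ are $c-\rho$ and $c+\rho$. With a common scale, \eqref{eq:lower}
applies to these two values and proves the first item.

For the second item, take $\bK=\delta^2\bI+(R^2-\delta^2)\one\one^\top$, which
satisfies \eqref{eq:approx}. The quotient is $\delta^2$ at $\be_1-\be_2$ and
$2c-\delta^2$ at $\one$, so \eqref{eq:lower} gives the claim.
\end{IEEEproof}

For unit-norm atoms, one may prefer not to rescale. Since $c\ge1$ when
$m\ge2$, Theorem~\ref{th:approx} and the Appendix show that the best constant
at scale $1$ is $c+\rho-1$. This replaces the value $1-\delta^2$ in
\cite[Theorem~9]{Honeine}.

\section{Final remarks}

This paper derived the quasi-isometry of sparse dictionaries from a single
estimate, inequality \eqref{eq:key}, proved row by row. The eigenvalue bounds
on which the earlier argument rested become consequences of this estimate. The
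distance, coherence and Babel constants are unchanged. A positive approximation
threshold also gives a constant below $1$. However, when $\delta<R$, no such
constant is valid for all dictionary sizes.

\appendix[Extremal dictionaries]

By homogeneity, we may take $R=1$. Let $m\ge2$ and $s=1-\delta^2\in(0,1)$. For
$-1/(m-1)<t<1$, the matrix
\[
 \bK=(1-t)\,\bI+t\,\one\one^\top
\]
has unit diagonal and is positive definite. Indeed, it multiplies $\one$ by
$\lambda=1+(m-1)t>0$ and every vector orthogonal to $\one$ by $1-t>0$.

Put $D=1+(m-2)t>0$. The vector $\varphi_i-(t/D)\sum_{j\ne i}\varphi_j$ is
orthogonal to every $\varphi_j$ with $j\ne i$. Its inner product with
$\varphi_i$ is therefore the squared distance from $\varphi_i$ to the span of
the other atoms, and equals
\[
 1-\frac{(m-1)t^2}{1+(m-2)t}.
\]
This continuous function of $t$ equals $1$ at $t=0$ and tends to $0$ at both
ends of the interval. It thus takes the value $\delta^2$ at two points
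$t_-<0<t_+$, and the corresponding dictionaries are $\delta$-approximate. These
points are the roots of
\[
 (m-1)t^2-(m-2)s\,t-s=0 .
\]
Consequently, the quotients $\lambda_\pm=1+(m-1)t_\pm$ at $\ba=\one$ satisfy
\begin{align*}
 \lambda_++\lambda_-&=2+(m-2)s=2c,\\
 \lambda_+\lambda_-&=1+(m-2)s-(m-1)s=\delta^2 .
\end{align*}
Hence $\lambda_\pm=c\pm\sqrt{c^2-\delta^2}=c\pm\rho$.

\end{document}
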